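\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ninf}{\mathbb{N}^{\infty}}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sp}{\mathsf{Sp}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\base}{\mathsf{base}}
\newcommand{\dl}[1]{\ensuremath{\mathcal{#1}}}
\newcommand{\ELIFb}{\ensuremath{\mathcal{ELIF}_{\bot}}}
\newcommand{\LiteF}{\ensuremath{\text{DL-Lite}_{\mathcal{F}}}}
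\newcommand{\FP}{\ensuremath{\mathsf{FP}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\FPlog}{\ensuremath{\mathsf{FP}^{\mathsf{NP}[\log]}}}

\title{Computing Spectra of Cardinality Queries over \dl{ALCHOIQ}\\ and Characterizing Concept Spectra over \ELIFb}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectrum of a cardinality query over a description logic knowledge base is the set of sizes that a given concept name or role name takes in the finite and infinite models. Mani\`ere and Przyby{\l}ko determined the possible spectra for \dl{ALCIF}, but left open whether they can be computed. We prove that they can, for both kinds of queries and even for \dl{ALCHOIQ}. Computing a spectrum as a union of arithmetic progressions is \FPlog-complete in data complexity, just as for \dl{ALC}. In combined complexity it takes doubly exponential time, and the output can be that large. We also confirm their conjecture that the data complexity is polynomial for \LiteF. Finally, we characterize the spectra of concept cardinality queries over the Horn logic \ELIFb, for which only a necessary condition was known. Apart from $\emptyset$ and $\{0\}$, they are the sets that contain $\infty$ and are closed under addition and under certain sums of binomial coefficients.
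\end{abstract}

\section{Introduction}

In ontology-mediated query answering, a query is evaluated over all models of a knowledge base (KB), which combines data with an ontology written in a description logic (DL). If the query counts, different models return different numbers. Most work on counting queries asks for bounds that hold in every model \cite{KR15,BMT20,BMT22}. This includes work on \emph{cardinality queries}, which count the instances of one concept name or one role name \cite{BMT21}.

Mani\`ere and Przyby{\l}ko \cite{MP25} proposed to describe the whole set of answers, called the \emph{spectrum} of the query. They proved that the non-trivial spectra of cardinality queries over \dl{ALCIF} are exactly the subsets of $\N\cup\{\infty\}$ that contain $\infty$ and are closed under addition. For several sublogics, they showed that computing the spectrum is \FPlog-complete in data complexity. They left open whether spectra are computable at all for \dl{ALCIF}, conjectured a polynomial bound for \LiteF, and gave no bounds on combined complexity. For the Horn fragment \ELIFb, they proved that a spectrum containing a positive integer contains all large integers, but did not determine which such sets occur. The next example shows that this is a real question.

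\begin{example}\label{ex:intro}
The sets $\{3,4\}\cup\iv{6,\infty}$ and $\{3,5,6\}\cup\iv{8,\infty}$ are closed under addition and contain all large integers. The first is the spectrum of a concept cardinality query over an \ELIFb{} KB. The second is not: we will see that if a concept can have exactly $3$ instances in a model of such a KB, then it can have exactly $7$.
\end{example}

Related questions have been studied for two-variable logic with counting, $\mathrm{C}^2$. The sizes of its finite models, and of unary predicates in them, form effectively semilinear sets \cite{KT15,BKT20,BLT25}. These results cover concept queries when only finite models are admitted. They do not extend to binary predicates, since the sentence $\forall x\forall y\,r(x,y)$ makes the size of $r$ a square. Pratt-Hartmann \cite{PH05,PH09} described finite and infinite models of $\mathrm{C}^2$ by integer constraints on the numbers of local configurations. In DLs, integer programming has been used for closed and bounded predicates \cite{LS21,LOS24} and for predicates required to be finite \cite{G19}; query entailment under the latter requirement is studied in \cite{G26}.

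\paragraph{Contributions.}
Our main result is that spectra of concept and role cardinality queries are computable for \dl{ALCHOIQ}, which extends \dl{ALCIF} with role inclusions, nominals and number restrictions in binary. The problem is \FPlog-complete in data complexity (Theorem~\ref{thm:data}). It is solvable in doubly exponential time in combined complexity, and already for \dl{ALCIF} the output may have doubly exponential size (Theorem~\ref{thm:combined}). For \LiteF{} the data complexity drops to \FP{} (Theorem~\ref{thm:lite}). Table~\ref{tab} compares these results with those of \cite{MP25}.

The upper bounds rest on a structure theorem (Theorem~\ref{thm:structure}), which also identifies all sets that are spectra over \dl{ALCHOIQ} (Corollary~\ref{cor:shapes}). Its proof starts from a variant of Pratt-Hartmann's description of models, from which ultimate periodicity for concept queries could also be extracted. We add an exact count of role edges, which involves quadratic constraints, and pumping and shrinking arguments that control the dependence on the data.

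We further characterize the spectra of concept cardinality queries over \ELIFb{} (Theorem~\ref{thm:horn}). This was the only logic in \cite{MP25} whose concept spectra were not fully determined. The proof needs no cycle reversion. It uses a truncated and weighted version of the power structure of Feder and Vardi \cite{FV98}.

\begin{table}[t]
\centering
\begin{tabular}{lllll}
\toprule
 & \LiteF & \dl{ALCF} (roles) & \dl{ALCIF} & \dl{ALCHOIQ}\\
\midrule
Known \cite{MP25} & in \FPlog & hard & hard & hard\\
This paper & in \FP & complete & complete & complete\\
\bottomrule
\end{tabular}
\caption{Data complexity of computing spectra. Hardness and completeness refer to \FPlog. Entries hold for concept and role queries unless indicated.}
\label{tab}
\end{table}

\section{Preliminaries}

Let $\Ninf=\N\cup\{\infty\}$, and let $\iv{m,n}$ be the set of elements of $\Ninf$ between $m$ and $n$ inclusive. A \emph{progression} is a set $a+\beta\N$ with $a,\beta\in\N$. It is a singleton if $\beta=0$. We use the following bound.

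\begin{fact}[Pottier \cite{Pot91}]\label{fact:pottier}
Let $E$ be an integer matrix with $k$ rows, such that the absolute values in each row sum to at most $e$. Every solution of $Ez=0$ over $\N$ is a sum of solutions over $\N$ of $\ell_1$-norm at most $(1+e)^k$.
\end{fact}

\subsection{\dl{ALCHOIQ} and its fragments}

A \emph{role} is a role name $r$ or its inverse $r^-$. \dl{ALCHOIQ} concepts are given by
\[
C,D ::= \top \mid A \mid \{\mathsf a\} \mid \neg C \mid C\sqcap D \mid {\geq} n\,p.C,
\]
where $A$ is a concept name, $\mathsf a$ an individual, $p$ a role, and $n$ is written in binary. We use the usual abbreviations $\bot$, $\sqcup$, $\exists p.C$, $\exists p$ and ${\leq}n\,p.C$. A TBox $\T$ is a finite set of concept inclusions $C\sqsubseteq D$ and role inclusions $p\sqsubseteq p'$. An ABox $\A$ is a finite set of assertions $A(\mathsf a)$ and $r(\mathsf a,\mathsf b)$, and a KB is a pair $\K=(\T,\A)$. We write $\Ind(\cdot)$ for the set of individuals occurring in an object. The semantics is standard \cite{BHLS17}. As in \cite{MP25}, each individual of $\K$ is interpreted as itself.

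\dl{ALCHIQ} is the fragment without nominals $\{\mathsf a\}$. In \dl{ALCIF}, concepts are built from $\top$ and concept names using $\neg$, $\sqcap$ and $\exists p.C$, and axioms have the form $C\sqsubseteq D$ or $C\sqsubseteq{\leq}1\,p.D$. Adding nominals gives \dl{ALCOIF}, and forbidding inverses gives \dl{ALCF}. \ELIFb{} is \dl{ALCIF} without $\neg$, but with disjointness axioms $C\sqcap D\sqsubseteq\bot$. A \emph{basic concept} has the form $A$ or $\exists p$. \LiteF{} allows inclusions and disjointness axioms between basic concepts, and axioms $\top\sqsubseteq{\leq}1\,p.\top$, which declare $p$ \emph{functional}.

\subsection{Spectra and their representations}

A \emph{cardinality query} $q$ is either a concept query $q_C$, for a concept name $C$, or a role query $q_r$, for a role name $r$. Its answer $\#q^\I\in\Ninf$ in an interpretation $\I$ is $|C^\I|$ or $|r^\I|$, respectively. Its \emph{spectrum} is
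\[
\Sp_\K(q)=\{\#q^\I \mid \I\models\K\}.
\]
By the L\"owenheim--Skolem theorem, it suffices to consider countable models. A set is \emph{$\mathcal L$-concept realizable} (\emph{$\mathcal L$-role realizable}) if it is the spectrum of a concept (role) query over a KB in the logic $\mathcal L$. The sets $\emptyset$ and $\{0\}$ are \emph{trivial}. Taking disjoint unions of models, as in \cite[Lemma~2]{MP25}, gives the following.

\begin{fact}\label{fact:add}
Over an \dl{ALCHIQ} KB, the spectrum of a cardinality query is closed under addition, and it contains $\infty$ unless it is trivial.
\end{fact}

In \cite{MP25}, a non-empty spectrum is represented by a \emph{triple} $(S,M,\alpha)$ denoting $S\cup\{M+\alpha n\mid n\in\N\}$, where $S\subseteq\Ninf$ is finite and $M,\alpha\in\Ninf$. With nominals, spectra need not be closed under addition, so we use a more general format. A \emph{description} of $V\subseteq\Ninf$ is a finite list of progressions with union $V\cap\N$, together with a bit telling whether $\infty\in V$. Both formats allow membership tests in polynomial time.

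\begin{lemma}\label{lem:triple}
Given a description of a non-empty spectrum $V$ over an \dl{ALCHIQ} KB, in which every progression satisfies $a+\beta\leq L$, one can compute a triple for $V$ in time polynomial in $L$ and in the length of the description.
\end{lemma}

\begin{proof}
The case $V\subseteq\{0,\infty\}$ is immediate. Otherwise let $\Gamma\subseteq V$ consist of the positive numbers among the listed $a$ and $a+\beta$. Then $\alpha=\gcd\Gamma$ divides every integer in $V$. Fix $g\in\Gamma$. Every multiple of $\alpha$ is congruent modulo $g$ to a sum of fewer than $g$ elements of $\Gamma$, and such a sum is below $L^2$. By Fact~\ref{fact:add}, $V$ contains all multiples of $\alpha$ from $L^2$ on. Take $M=\alpha L^2$ and $S=(V\cap\iv{0,M})\cup\{\infty\}$.
\end{proof}

\section{Spectrum of a concept cardinality query in \ELIFb}\label{sec:horn}

We begin with the Horn case, where spectra obey one more closure condition than in \dl{ALCIF}.

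\begin{definition}
For a positive integer $n$, let
\[
\Bin(n)=\Big\{\sum_{j=1}^{k}c_j\binom nj \;\Big|\; 1\leq k\leq n \text{ and } c_1,\dots,c_k\in\N\setminus\{0\}\Big\}.
\]
A set $V\subseteq\Ninf$ is \emph{binomially closed} if $\Bin(n)\subseteq V$ for every positive integer $n\in V$.
\end{definition}

\begin{theorem}\label{thm:horn}
A non-trivial set $V\subseteq\Ninf$ is \ELIFb-concept realizable iff it contains $\infty$, is closed under addition, and is binomially closed.
\end{theorem}

The `only-if' direction follows from Fact~\ref{fact:add} and the next lemma.

\begin{lemma}\label{lem:power}
If $\K$ is an \ELIFb{} KB, then $\Sp_\K(q_C)$ is binomially closed.
\end{lemma}

\begin{proof}
Let $\I\models\K$ with $|C^\I|=n$, and fix $k\leq n$ and positive $c_1,\dots,c_k$. We build an interpretation $\J$ whose elements are the pairs $(U,i)$ with $U\subseteq\Delta^\I$, $1\leq|U|\leq k$ and $1\leq i\leq c_{|U|}$. An individual $\mathsf a$ is identified with $(\{\mathsf a\},1)$. Put $(U,i)\in A^\J$ iff $U\subseteq A^\I$. Put an $r$-edge from $(U,i)$ to $(U',i')$ iff
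\begin{enumerate}
\item every element of $U$ has an $r$-successor in $U'$, and every element of $U'$ has an $r$-predecessor in $U$; and
\item $i=i'$ if $|U|=|U'|$, and otherwise the smaller of the two sets has index $1$.
\end{enumerate}
These conditions are symmetric, so they describe inverse roles as well.

We claim that $(U,i)\in D^\J$ iff $U\subseteq D^\I$, for every concept $D$ without negation. The proof is by induction, and only the case $\exists p.D$ needs an argument. If $(U,i)$ has a $p$-successor $(U',i')\in D^\J$, then $U'\subseteq D^\I$, and Condition~1 gives $U\subseteq(\exists p.D)^\I$. Conversely, choose for each $u\in U$ a $p$-successor $f(u)\in D^\I$. Since $|f(U)|\leq|U|$, one of $(f(U),i)$ and $(f(U),1)$ is a $p$-successor of $(U,i)$, and it lies in $D^\J$.

By the claim, $\J$ satisfies all concept inclusions. It satisfies the disjointness axioms because the sets $U$ are non-empty, and it clearly satisfies the ABox. Consider an axiom $D\sqsubseteq{\leq}1\,p.D'$, an element $(U,i)\in D^\J$, and a $p$-successor $(U',i')\in D'^{\J}$. Each $u\in U$ has exactly one $p$-successor $f(u)$ in $D'^{\I}$, so Condition~1 forces $U'=f(U)$. Then $|U'|\leq|U|$, and Condition~2 determines $i'$. Thus $\J\models\K$, and $|C^\J|=\sum_{j\leq k}c_j\binom nj$.
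\end{proof}

For the `if' direction, we build a TBox whose models have no sizes other than the forced ones.

\begin{lemma}\label{lem:hornrealize}
For all positive integers $n_1,\dots,n_m$ there are an \ELIFb{} TBox $\T$ and a concept name $C$ such that $\Sp_{(\T,\emptyset)}(q_C)$ contains $0,n_1,\dots,n_m$, and every positive integer in it is a sum of elements of $\Bin(n_1)\cup\dots\cup\Bin(n_m)$.
\end{lemma}

\begin{proof}
Let $Q$ be the disjoint union of sets $Q_1,\dots,Q_m$ with $|Q_i|=n_i$. Take a concept name $A_U$ for each $U\subseteq Q$, and let $C=A_Q$. Take a role name $r_f$ for each map $f\colon Q\to Q$ that sends every $Q_i$ into itself. For all $U,U'$ and $f$, the TBox contains
\[
\begin{array}{lll}
A_U\sqsubseteq A_{U\cup U'}, & A_U\sqcap A_{U'}\sqsubseteq A_{U\cap U'}, & A_\emptyset\sqcap A_\emptyset\sqsubseteq\bot,\\[2pt]
A_U\sqsubseteq\exists r_f.A_{f(U)},\quad & \exists r_f.A_U\sqsubseteq A_{f^{-1}(U)},\quad & \top\sqsubseteq{\leq}1\,r_f^-.\top\ \text{ if $f$ is bijective.}
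\end{array}
\]
Interpreting all names as empty gives the answer $0$. On the domain $Q_i$, interpreting $A_U$ as $U\cap Q_i$ and $r_f$ as the graph of $f$ gives the answer $n_i$.

Now let $\I$ be a model in which $C^\I$ is finite. For each $d\in C^\I$ there is a least set $U(d)$ with $d\in A_{U(d)}^\I$, and it is non-empty. For every $f$, the element $d$ has an $r_f$-successor $e\in C^\I$ with $U(e)\subseteq f(U(d))$. The fifth axiom gives $U(d)\subseteq f^{-1}(U(e))$, so $U(e)=f(U(d))$.

Let $c(U)$ be the number of $d\in C^\I$ with $U(d)=U$. We have shown that $c(U)>0$ implies $c(f(U))>0$. If $f$ is bijective, the last axiom gives $c(U)\leq c(f(U))$, and applying this to $f^{-1}$ gives equality.

Partition the non-empty sets $U$ according to the least $i$ with $U\cap Q_i\neq\emptyset$ and the remainder $Y=U\setminus Q_i$. One class consists of the sets $X\cup Y$ with $\emptyset\neq X\subseteq Q_i$. Using permutations of $Q_i$, we see that $c(X\cup Y)$ depends only on $j=|X|$; call it $c_j$. Using a map that merges two elements of $X$ and fixes the rest, we see that $c_j>0$ implies $c_{j-1}>0$ for $j\geq2$. So the class contributes $\sum_j c_j\binom{n_i}{j}\in\Bin(n_i)\cup\{0\}$ to $|C^\I|$.
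\end{proof}

\begin{proof}[Proof of the `if' direction of Theorem~\ref{thm:horn}]
The sets $\{\infty\}$ and $\{0,\infty\}$ are realized in \cite[Examples~3 and~5]{MP25}. Otherwise the positive integers of $V$ form a non-empty semigroup. Like every subsemigroup of $\N$, it has finitely many generators $n_1,\dots,n_m$. By Fact~\ref{fact:add} and the closure properties of $V$, the TBox of Lemma~\ref{lem:hornrealize} has spectrum $V\cup\{0\}$. If $0\notin V$, add the assertion $C(\mathsf a)$.
\end{proof}

As a consequence, the periodicity result \cite[Theorem~4]{MP25} holds with a threshold that depends only on the least positive answer.

\begin{corollary}
For $n\geq2$, the least \ELIFb-concept realizable set containing $n$ is $\Bin(n)\cup\{\infty\}$. It includes $\iv{2^n-2,\infty}$. If $n$ is prime, it does not contain $2^n-3$.
\end{corollary}

\begin{proof}
The set $\Bin(n)$ is closed under addition, so Lemmas~\ref{lem:power} and~\ref{lem:hornrealize} give the first claim. Taking $k=n-1$ yields $2^n-2$, and taking $k=n$ with arbitrary $c_n$ yields all larger integers. If $n$ is prime, every element of $\Bin(n)$ below $2^n-1$ is divisible by $n$, whereas $2^n-3\equiv-1\pmod n$.
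\end{proof}

In particular $\Bin(3)\cup\{\infty\}=\{3\}\cup\iv{6,\infty}$, and Example~\ref{ex:intro} follows.

\section{Spectrum of a cardinality query in \dl{ALCHOIQ}}\label{sec:structure}

We now treat concept and role queries together. This section proves the following theorem.

\begin{theorem}\label{thm:structure}
From an \dl{ALCHOIQ} TBox $\T$ and a cardinality query $q$, one can compute a number $\kappa$, at most doubly exponential in their size, with the following property. Let $\K=(\T,\A)$ be a KB, $N=|\Ind(\K)|+1$ and $N_0=|\Ind(\T)|+1$. Then:
\begin{enumerate}
\item $\Sp_\K(q)\cap\N$ is a union of progressions $a+\beta\N$ with $a\leq(\kappa N)^2$ and $\beta\leq\kappa$;
\item if $n\in\Sp_\K(q)$ and $(\kappa N_0)^2<n<\infty$, then $n+\beta\N\subseteq\Sp_\K(q)$ for some $1\leq\beta\leq\kappa$.
\end{enumerate}
\end{theorem}

The threshold in Point~2 does not depend on the ABox. This will replace closure under addition when nominals are present.

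We ignore assertions about symbols that occur in neither $\T$ nor $q$, but keep their individuals. By naming subconcepts, we may assume that all axioms have one of the forms
\[
\top\sqsubseteq K,\qquad A\equiv\{\mathsf a\},\qquad K\sqsubseteq{\geq}n\,p.K',\qquad K\sqsubseteq{\leq}n\,p.K',\qquad p\sqsubseteq p',
\]
where $K,K'$ are Boolean combinations of concept names. If $q=q_r$, we add a fresh name $X_p$ for each $p\in\{r,r^-\}$, with the axioms $X_p\sqsubseteq{\geq}1\,p.\top$ and $\neg X_p\sqsubseteq{\leq}0\,p.\top$. These steps take polynomial time and preserve the spectrum. Let $w$ be one plus the sum of the numbers $n$ over all axioms.

\subsection{Plans}

Plans are a variant of the frames of Pratt-Hartmann \cite{PH05,PH09}. The colouring and the balance conditions below are adapted from his work.

A \emph{type} consists of a set of concept names, a set of role names (its \emph{loops}), a colour in $\iv{0,w^2}\times\iv{0,3w}$, and a flag that is either \emph{named} or \emph{anonymous}. It is \emph{counted} if it contains $C$ in the case $q=q_C$, or one of $X_r,X_{r^-}$ in the case $q=q_r$. Elements of counted type are also called counted.

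A \emph{link} from a type $s$ to a type $t$, not both named, is a triple $\lambda=(s,R,t)$. Here $R$ is a set of roles closed under the role inclusions of $\T$ and their inverses. To \emph{join} $d$ to $e$ by $\lambda$ is to put $(d,e)$ into exactly the roles in $R$. The reverse link is $\lambda^-=(t,R^-,s)$. We call $\lambda$ \emph{constrained} if there is an axiom $K\sqsubseteq{\leq}n\,p.K'$ such that $s$ satisfies $K$, $p\in R$, and $t$ satisfies $K'$. It is \emph{free} if neither $\lambda$ nor $\lambda^-$ is constrained. Its \emph{weight} $\|\lambda\|$ is $|R\cap\{r,r^-\}|$ if $q=q_r$, and $0$ if $q=q_C$.

A \emph{star} consists of a type $s$ and a multiset of at most $w$ \emph{arms}. Each arm is a link from $s$, labelled \emph{mutual} or \emph{one-way}. We require:
\begin{itemize}
\item[(S1)] if $\lambda$ is a one-way arm, then $\lambda^-$ is not constrained;
\item[(S2)] the mutual arms lead to pairwise distinct types, all different from $s$.
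\end{itemize}
To \emph{attach} a star to an element $d$, give $d$ the concept names and loops of $s$. Then, for each arm $(s,R,t)$, join $d$ by it to a fresh element with the concept names of $t$. An element $d$ is \emph{satisfied} if all concept inclusions of $\T$ hold at $d$ and all role inclusions hold on the pairs $(d,e)$. A star of anonymous type is \emph{valid} if a fresh element is satisfied once the star is attached to it.

\begin{definition}
A \emph{core} consists of an interpretation $\G$ that satisfies $\A$ and has the possibly empty domain $\Ind(\K)$, and of a star of named type for each individual. The types must agree with $\G$ on concept names and loops, and all individuals must be satisfied once their stars are attached in $\G$.

A \emph{plan} $P$ consists of a core and a multiplicity $x_\sigma\in\Ninf$ for each valid star $\sigma$. Its \emph{elements} are the individuals and, for each $\sigma$, $x_\sigma$ further elements carrying $\sigma$.
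\end{definition}

The \emph{census} of a plan is the vector over $\Ninf$ with the following coordinates:
\begin{itemize}
\item $n_t$, the number of elements of type $t$;
\item $m_\lambda$ and $o_\lambda$, the total numbers of mutual and of one-way arms $\lambda$;
\item $f_{t,s}$, the number of elements of type $t$ with no arm leading to $s$;
\item $g_t$, the number of elements with at least two arms leading to $t$.
\end{itemize}
Each element contributes to the census a vector that depends only on its star and has entries at most $w$. There are exponentially many types, links and coordinates, and doubly exponentially many stars. None of these numbers depends on $\A$.

\begin{definition}
A plan is \emph{balanced} if it has at least one element and, for all links $\lambda$ and types $s,t$:
\begin{itemize}
\item[(B1)] $m_\lambda=m_{\lambda^-}$;
\item[(B2)] $n_t=0$, $n_t=1$ or $n_t\geq3w$;
\item[(B3)] if $n_t=0$ and $\lambda$ leads to $t$, then $o_\lambda=0$;
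\item[(B4)] if $n_s=1$, then $g_s=0$ and $\sum_R o_{(s,R,t)}\leq f_{t,s}$.
\end{itemize}
It is \emph{finitary} if it is balanced and has finitely many counted elements.
\end{definition}

It remains to say which answers a finitary plan $P$ stands for. If $q=q_C$, let $\base(P)$ be the number of counted elements. If $q=q_r$, let
\[
\base(P)=|r^\G|+\sum_{\substack{t\text{ anonymous}\\ \text{with loop }r}}n_t+\sum_\lambda\|\lambda\|\Big(o_\lambda+\frac{m_\lambda}{2}\Big).
\]
The \emph{weight} of a valid star is what one element carrying it contributes to $\base(P)$. It is at most $2w+1$, and it is positive exactly when the type of the star is counted. For $q_r$, this follows from the axioms on $X_r$ and $X_{r^-}$. By (B1), $\base(P)$ is a natural number.

Edges that no axiom requires or limits also contribute to a role query. Let $s,t$ be counted types, possibly equal and not both named. Their number of \emph{vacant pairs} is
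\[
v_{st}=u_{st}-\sum_{\lambda\text{ between $s$ and $t$}}\Big(o_\lambda+\frac{m_\lambda}{2}\Big),
\]
where $u_{st}=n_sn_t$ if $s\neq t$, $u_{ss}=\binom{n_s}{2}$, and the sum ranges over the links in both directions. A \emph{filling} is a finite list of free links between counted types that has at most $v_{st}$ links between $s$ and $t$, for each $\{s,t\}$. A \emph{value} of $P$ is $\base(P)$ plus the total weight of a filling.

\subsection{Plans capture the spectrum}

An interpretation \emph{fits} $P$ if its elements are those of $P$ and have the concept names given by their types.

\begin{lemma}\label{lem:extract}
Every countable model $\I$ of $\K$ fits a balanced plan $P$. If $\#q^\I$ is finite, then $P$ is finitary and has $\#q^\I$ as a value. Otherwise $P$ has infinitely many counted elements.
\end{lemma}

\begin{proof}
For each element $d$, collect $n$ witnesses for every axiom $K\sqsubseteq{\geq}n\,p.K'$ with $d\in K^\I$. Also collect all $p$-successors of $d$ in $K'^{\I}$ for every axiom $K\sqsubseteq{\leq}n\,p.K'$ with $d\in K^\I$. Remove $d$ itself and, if $d$ is an individual, remove all individuals. The resulting set $W(d)$ has at most $w$ elements.

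Call $d$ and $e$ \emph{partners} if $e\in W(d)$ and $d\in W(e)$. The partner graph has degree at most $w$. So we can greedily choose the first components of the colours such that elements at distance $1$ or $2$ get different ones. Group the elements by concept names, loops, flag and first component, where exactly the individuals are named. In groups of fewer than $3w$ elements, assign distinct second components. In the other groups, assign $0$. This defines the types and ensures (B2).

The star of $d$ has one arm for each $e\in W(d)$, namely the link that joins $d$ to $e$ in $\I$. It is mutual iff $d$ and $e$ are partners. If the link from $e$ to $d$ is constrained, then $d\in W(e)$, which gives (S1). The colouring gives (S2). Let $\G$ be the restriction of $\I$ to the individuals. All chosen witnesses are retained as arms, loops or edges of $\G$, and no neighbour is added. Hence the anonymous stars are valid and we obtain a core.

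Conditions (B1) and (B3) are clear. Suppose that $d$ is the only element of type $s$. Then no element has two arms leading to $s$. The one-way arms of $d$ that lead to $t$ come from distinct elements $e$ with $d\notin W(e)$, and these have no arm leading to $s$. This gives (B4).

The answer $\#q^\I$ is finite iff there are finitely many counted elements. In that case it equals $\base(P)$ for $q_C$. For $q_r$, the number $\base(P)$ counts all $r$-edges except those on pairs $\{d,e\}$ of distinct elements, not both individuals, with $e\notin W(d)$ and $d\notin W(e)$. Such a pair carries a free link. If it carries an $r$-edge, both types are counted. Exactly $v_{st}$ such pairs have types $s$ and $t$, so the links of the missing edges form a filling.
\end{proof}

\begin{lemma}\label{lem:realize}
Every balanced plan $P$ is fitted by a model of $\K$. If $P$ has infinitely many counted elements, the answer in this model is $\infty$. If $P$ is finitary, then all $v_{st}$ are natural numbers, and the model can be chosen so that its answer is any given value of $P$.
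\end{lemma}

\begin{proof}
Start from $\G$, and give the other elements the concept names and loops of their types. We join elements along their arms so that no pair is joined twice and no element is joined to itself.

For each pair $\{\lambda,\lambda^-\}$, use (B1) to choose a bijection between the elements with a mutual arm $\lambda$ and those with a mutual arm $\lambda^-$. Join corresponding elements by $\lambda$. By (S2), no conflict arises.

Next, let $d$ have type $s$, and consider its one-way arms leading to $t$. If there are any, then $n_t>0$ by (B3). We choose their targets as follows.
\begin{itemize}
\item If $n_s=1$, use (B4) to choose distinct elements of type $t$ with no arm leading to $s$. They are not otherwise joined to $d$, and they differ from $d$, which has an arm leading to $t$.
\item If $n_s\geq3w$ and $n_t=1$, then by (B4) $d$ has just one arm leading to $t$. Its target is the unique element $e$ of type $t$. No mutual arm joins $d$ to $e$, and $e$ did not choose $d$ in the previous case.
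\item For the remaining case, split the elements of each type with at least $3w$ elements into three parts of size at least $w$, indexed by $\mathbb Z/3$. If $d$ lies in part $i$, choose distinct targets in part $i+1$ of type $t$, avoiding the elements joined to $d$ by mutual arms. This is possible because $d$ has at most $w$ arms. No element chooses itself, and no two elements choose each other.
\end{itemize}
If $P$ is finitary, exactly $v_{st}$ pairs of types $s$ and $t$ remain unjoined. We place the links of the given filling on such pairs.

Each element now has the neighbours described by its star and, if it is an individual, by $\G$. By (S1) and freeness, the link from it to any further neighbour is not constrained. So every element is satisfied, and we have a model of $\K$. Its answer is as claimed by construction.
\end{proof}

\subsection{Pumping and shrinking}

A \emph{pump} of a finitary plan $P$ is a finite multiset $h$ of valid stars such that each star in $h$ has a type $t$ with $n_t\geq3w$ in $P$, and the plan $P+h$ obtained by adding $h$ is balanced. Its \emph{weight} is the total weight of its stars. This is the natural number $\base(P+h)-\base(P)$.

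\begin{lemma}\label{lem:pump}
Let $h$ be a pump of weight $\beta$ of a finitary plan $P$, and let $\I$ be a model of $\K$ that fits $P$. For every $j\in\N$, $\I$ extends to a model of $\K$ with answer $\#q^\I+j\beta$.
\end{lemma}

\begin{proof}
Add new elements carrying $j$ copies of $h$. Also add countably many new elements for each star of infinite multiplicity in $P$. The latter stars are not counted, so they have weight $0$.

The new elements have equally many mutual arms $\lambda$ and $\lambda^-$. Indeed, if $m_\lambda$ is finite in $P$, such arms come only from the copies of $h$, and (B1) holds for both $P$ and $P+h$. If $m_\lambda$ is infinite, both numbers are infinite. So we can join the new elements to each other along their mutual arms, as in Lemma~\ref{lem:realize}.

The one-way arms of a new element are sent to distinct old elements of the required types. This is possible because $P+h$ is balanced and has the same types of sizes $0$ and $1$ as $P$: each arm leads either to a type with at least $3w$ old elements, or to a type with one element, and then it is the only arm of its star leading there. The new elements are satisfied because their stars are valid. The old ones remain satisfied by (S1). The answer grows by $j\beta$.
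\end{proof}

Call a plan \emph{small} if its finite multiplicities sum to at most $\kappa N$. The number $\kappa$ is fixed in the next proof.

\begin{lemma}\label{lem:shrink}
For every balanced plan $P$ there is a small balanced plan with the same core and the same infinite multiplicities. If $P$ is finitary and has value $n$, then there are a small finitary plan $P'$, a value $a\leq(\kappa N)^2$ of $P'$, and a common pump of $P$ and $P'$, with at most $\kappa$ stars and weight $\beta\leq\kappa$, such that $n\in a+\beta\N$.
\end{lemma}

\begin{proof}
Fix the core of $P$, its infinite multiplicities and, for each type, the alternative of (B2) that holds. Let the other multiplicities vary over $\N$. Each coordinate of the census is then either constantly $\infty$ or an affine function of them. The conditions (B1)--(B4) that involve an infinite coordinate hold for $P$, and hence for all choices. With slack variables, the other conditions become a system $Ey=c$ over $\N$.

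The number of rows is bounded by an exponential $k$ and the number of columns by a double exponential $k'$, both depending only on $\T$ and $q$. The entries of $E$ have absolute value at most $w$, and those of $c$ at most $3wN$. Put
\[
H=(2+wk')^k,\qquad \kappa=1+3wkH+(2w+1)H^2(1+\tau^2),
\]
where $\tau$ is the number of types.

Let $y$ be the solution given by $P$. Then $(y,|c|)$ solves the homogeneous system $Ey-\operatorname{diag}(\operatorname{sgn}c)\,z=0$, where $|c|$ is taken entrywise. Decompose it by Fact~\ref{fact:pottier}. At most $\|c\|_1\leq3wkN$ summands have $z\neq0$. Adding these up gives
\[
y=y_0+h_1+\dots+h_\ell,\qquad Ey_0=c,\quad \|y_0\|_1\leq3wkHN,\quad Eh_i=0,\quad \|h_i\|_1\leq H.
\]
The solution $y_0$ proves the first claim.

Now let $P$ be finitary with value $n$. Let $\mathcal F$ be the family of plans given by $y_0$ plus a combination of the $h_i$ over $\N$. All of them are finitary, and each $h_i$ is a pump of each of them. An $h_i$ of weight $0$ has no counted star, so it affects neither $\base$ nor any $v_{st}$. Delete all such $h_i$. If none remains, let $P'$ be given by $y_0$, and take $a=n$ and the empty pump. Otherwise choose one of the remaining $h_i$ as the pump. Its weight $\beta$ satisfies $1\leq\beta\leq(2w+1)H$.

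We claim that, for each $i$ and $\{s,t\}$, adding $h_i$ either leaves $v_{st}$ unchanged throughout $\mathcal F$ or increases it throughout $\mathcal F$. If $n_s\leq1$ or $n_t\leq1$, then $v_{st}$ is affine on $\mathcal F$, so the increment is constant. It is not negative, since $h_i$ can be added arbitrarily often and $v_{st}\geq0$ by Lemma~\ref{lem:realize}. If $n_s,n_t\geq3w$, each additional element of type $s$ or $t$ brings at least $3w$ pairs and at most $w$ arms. So $v_{st}$ increases if $h_i$ contains a star of one of these types, and is unchanged otherwise. This proves the claim.

For each $\{s,t\}$, mark $\beta$ of the $h_i$ that increase $v_{st}$, or all of them if there are fewer. Among any $\beta$ integers, some non-empty subfamily has a sum divisible by $\beta$. We can therefore delete groups of unmarked $h_i$, each of total weight divisible by $\beta$, until fewer than $\beta$ unmarked ones remain. In the same way, we shorten the filling that yields $n$ to fewer than $\beta$ links.

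Let $P'$ be given by $y_0$ plus the surviving $h_i$. By the claim and the marking, $v_{st}(P')\geq\min(\beta,v_{st}(P))$. So the shortened list is a filling of $P'$. The resulting value $a$ satisfies $a\leq n$ and $a\equiv n\pmod\beta$.

In both cases, the finite multiplicities of $P'$ sum to at most $3wkHN+H\beta(1+\tau^2)\leq(\kappa-1)N$. So $P'$ is small and has at most $\kappa N$ counted elements. By Lemma~\ref{lem:realize}, $a$ is the answer in a model with these counted elements, whence $a\leq(\kappa N)^2$.
\end{proof}

Call a progression $a+\beta\N$ \emph{certified} if $a\leq(\kappa N)^2$ is a value of a small finitary plan, and $\beta\leq\kappa$ is the weight of a pump of that plan with at most $\kappa$ stars.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Lemmas~\ref{lem:realize} and~\ref{lem:pump}, certified progressions are contained in the spectrum. By Lemmas~\ref{lem:extract} and~\ref{lem:shrink}, they cover all its integers. This proves Point~1.

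For Point~2, let $\I$ be a countable model of $\K$ with answer $n$. View it as a model of $(\T,\emptyset)$, and apply Lemmas~\ref{lem:extract} and~\ref{lem:shrink} to that KB. We obtain a plan that $\I$ fits and a pump of it of weight $\beta\leq\kappa$, such that $n\in a+\beta\N$ for some $a\leq(\kappa N_0)^2$. Since $a<n$, we have $\beta\geq1$. Lemma~\ref{lem:pump} extends $\I$ to models of $\T$ with answers $n+j\beta$. These extensions still satisfy $\A$.
\end{proof}

\subsection{The realizable sets}

Theorem~\ref{thm:structure} yields the counterpart of \cite[Theorem~1]{MP25} in the presence of nominals.

\begin{corollary}\label{cor:shapes}
A set $V\subseteq\Ninf$ is \dl{ALCHOIQ}-concept realizable iff $V\cap\N$ is a finite union of progressions, and $V$ is finite or contains $\infty$. The same holds for role realizability, and with \dl{ALCOIF} in place of \dl{ALCHOIQ}.
\end{corollary}

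\begin{proof}
Necessity follows from Theorem~\ref{thm:structure} and compactness. Conversely, $V$ is a finite union of sets of the forms $\{a\}$, $(a+\beta\N)\cup\{\infty\}$ with $\beta\geq1$, and $\{\infty\}$. For the first two forms, use
\[
C\equiv\{\mathsf o_1\}\sqcup\dots\sqcup\{\mathsf o_a\}\sqcup B_1\sqcup\dots\sqcup B_\beta,
\]
with $\beta=0$ for the first. Make the parts pairwise disjoint, and require fresh roles to be bijections between consecutive $B_j$. For $\{\infty\}$, use $\{\mathsf o\}\sqsubseteq C$, $C\sqsubseteq\exists p.(C\sqcap\neg\{\mathsf o\})$ and $\top\sqsubseteq{\leq}1\,p^-.\top$.

To combine such TBoxes $\T_1,\dots,\T_m$, take fresh symbols and add $\top\sqsubseteq M_1\sqcup\dots\sqcup M_m$, $\top\sqsubseteq\exists u.\{\mathsf o\}$ and $\exists u.M_i\sqsubseteq M_i$. Conjoin $M_i$ to the left-hand side of each inclusion of $\T_i$. In every model some $M_i$ holds everywhere, so $\T_i$ is satisfied. Conversely, a model of $\T_i$ gives a model of the combination with the same answer: add the missing individuals outside all names of $\T_i$, let only $M_i$ hold, and connect every element to $\mathsf o$ by $u$. For role realizability, add a fresh functional role $r$ with $C\equiv\exists r$.
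\end{proof}

\section{Complexity of computing spectra}\label{sec:complexity}

For a fixed TBox $\T$ and query $q$, let $\mathsf{Spectrum}(q,\T)$ be the following problem. Given an ABox $\A$, output a description of $\Sp_{(\T,\A)}(q)$ and, if $\T$ has no nominals and the spectrum is non-empty, also a triple. The class \FPlog{} consists of the functions computable in polynomial time with logarithmically many calls to an \NP{} oracle.

\subsection{Data complexity}

\begin{theorem}\label{thm:data}
For every \dl{ALCHOIQ} TBox $\T$ and every concept or role cardinality query $q$, the problem $\mathsf{Spectrum}(q,\T)$ is in \FPlog. For each kind of query, it is \FPlog-hard for some $\T$ in \dl{ALC}.
\end{theorem}

\begin{proof}
Hardness is proved in \cite[Sections~4 and~5]{MP25}. Those reductions use only the minimum of the spectrum, which can be read off a description.

For the upper bound, let $V=\Sp_\K(q)$. The numbers $\theta=(\kappa N_0)^2$ and $\alpha=\kappa!$ are constants. For each residue $\rho$ modulo $\alpha$, let $\mu_\rho$ be the least integer of $V$ that exceeds $\theta$ and has residue $\rho$, if there is one. Point~2 of Theorem~\ref{thm:structure} gives
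\[
V\cap\N=(V\cap\iv{0,\theta})\cup\bigcup_\rho(\mu_\rho+\alpha\N).
\]
Moreover $\mu_\rho\leq(\kappa N)^2+\alpha$. Otherwise, by Point~1, $\mu_\rho$ would lie in a progression contained in $V$ that starts at or below $(\kappa N)^2$ and whose difference divides $\alpha$. Then $\mu_\rho-\alpha>\theta$ would belong to $V$ as well.

Whether $V$ has an integer with a given residue in a given finite interval can be decided in \NP. We guess the integer, a certified progression containing it, and the plan, filling and pump that certify this progression. A small plan consists of a core of polynomial size and constantly many multiplicities. A filling is given by constantly many counters. All conditions can be checked in polynomial time. Whether $\infty\in V$ is also in \NP: by Lemmas~\ref{lem:extract}, \ref{lem:realize} and~\ref{lem:shrink}, it suffices to guess a small balanced plan with infinitely many counted elements.

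Constantly many oracle calls thus determine $V\cap(\iv{0,\theta}\cup\{\infty\})$. Each of the constantly many $\mu_\rho$ is found, or shown not to exist, by binary search with $O(\log N)$ calls. Lemma~\ref{lem:triple} then provides the triple in polynomial time.
\end{proof}

\subsection{Combined complexity}

\begin{theorem}\label{thm:combined}
Given an \dl{ALCHOIQ} KB $\K$ and a cardinality query $q$, one can compute a description of $\Sp_\K(q)$ in doubly exponential time. The same holds for a triple if $\K$ has no nominals and is satisfiable. Conversely, there are \dl{ALCIF} TBoxes $\T_k$ of size polynomial in $k$ such that every description of $\Sp_{(\T_k,\emptyset)}(q_C)$, and every triple for it, has size $2^{\Omega(2^k)}$.
\end{theorem}

\begin{proof}
There may be triply exponentially many small plans, so we enumerate their censuses instead. There are at most doubly exponentially many cores. For each core, start from its contribution to the census and process the valid stars one at a time. For each star, try all multiplicities in $\iv{0,\kappa N}\cup\{\infty\}$, and keep the set of resulting vectors. Discard every vector with a finite entry above $w(\kappa+1)N$; this never affects a small plan. The vectors have exponential dimension and doubly exponential entries, so each of these sets has at most doubly exponential size. In the same way, compute the contributions to the census of all multisets of at most $\kappa$ valid stars.

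These vectors and $\G$ determine whether a plan is balanced or finitary, its numbers $\base$ and $v_{st}$, and whether a multiset is a pump and of what weight. The values of a finitary plan are obtained by processing the pairs $\{s,t\}$ one at a time. Each pair contributes a sum of at most $v_{st}$ weights of free links. We output $a+\beta\N$ for every value $a$ and pump weight $\beta$ found for the same census and core. All these progressions lie in the spectrum, and they include the certified ones. We set the bit for $\infty$ iff some balanced census found has infinitely many counted elements. Lemma~\ref{lem:triple} gives the triple.

For the lower bound, let $k\geq2$. We use the standard encoding of a binary tree of exponential depth. With $k$ concept names, give each element a \emph{level} in $\iv{0,2^k-1}$. Axioms of polynomial size express the following:
\begin{itemize}
\item every edge of a role $p$ increases the level by exactly one, without overflow;
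\item every element not on the last level has exactly one $p$-successor in a concept $B$ and exactly one in $\neg B$;
\item every element of positive level has exactly one $p$-predecessor;
\item $C$ holds on the last level, and holds only on the last two levels.
\end{itemize}
The models are disjoint unions of complete binary trees with $L=2^{2^k-1}$ leaves each. With $j$ trees, the possible answers are $\iv{jL,3jL/2}$. So the spectrum is $\iv{L,3L/2}\cup\iv{2L,\infty}$. A progression contained in it that meets the first interval is a singleton or has difference at least $L/2$. It therefore covers at most two numbers of that interval, and every description has more than $L/4$ progressions. A triple $(S,M,\alpha)$ yields a description with at most $|S|+1$ progressions.
\end{proof}

The lower bound concerns the size of these two explicit formats. It does not exclude more succinct ones, such as the Presburger formulas used for finite models in \cite{BLT25}.

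\subsection{The case of \LiteF}

We finally prove the conjecture of \cite{MP25} on \LiteF.

\begin{theorem}\label{thm:lite}
For every \LiteF{} TBox $\T$ and every concept or role cardinality query $q$, the problem $\mathsf{Spectrum}(q,\T)$ is in \FP.
\end{theorem}

\begin{proof}
The algorithm of Theorem~\ref{thm:data} only asks about $\infty$ and about integers of polynomial magnitude. So it suffices to decide $n\in\Sp_\K(q)$ in polynomial time, for $n=\infty$ or $n$ given in unary. We work with $\T$ in its original form. We assume that $\A$ violates no functionality axiom, as otherwise the spectrum is empty.

The \emph{profile} $\pi(d)$ of an element $d$ is the set of basic concepts over the symbols of $\T$ and $q$ that hold at $d$ when $\A$ is read as an interpretation. It is empty if $d$ is not an individual. A \emph{labelling} consists of a countable non-empty domain containing $\Ind(\A)$ and, for each element $d$, a set $\ell(d)\supseteq\pi(d)$ of such basic concepts that respects the inclusions and disjointness axioms. For a role $p$, let
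\[
E_p=\{d\mid\exists p\in\ell(d)\},\qquad F_p=\{d\in E_p\mid\exists p\notin\pi(d)\}.
\]
We claim that a labelling records the basic concepts true in some model iff, for all roles $p$:
\begin{itemize}
\item[(i)] $E_p$ is empty iff $E_{p^-}$ is empty;
\item[(ii)] if $p$ is functional, then $|F_{p^-}|\leq|F_p|$.
\end{itemize}
Condition (i) is clearly necessary. For (ii), every element of $F_{p^-}$ has a $p$-predecessor through an edge that is not in $\A$. By functionality, these predecessors are distinct and belong to $F_p$.

Conversely, extend the assertions for each role name $p$ as follows. If $p$ and $p^-$ are both functional, add a bijection from $F_p$ to $F_{p^-}$. If only $p$ is functional, add a function from $F_p$ to $E_{p^-}$ whose image contains $F_{p^-}$, and proceed symmetrically if only $p^-$ is. If neither is functional, add any edges within $E_p\times E_{p^-}$ whose sources cover $F_p$ and whose targets cover $F_{p^-}$. This proves the claim.

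The labelling determines the answer to $q_C$. The answer to $q_r$ is $|E_r|$ if $r$ is functional, and $|E_{r^-}|$ if $r^-$ is. If neither is functional, the possible answers are exactly the elements of
\[
\iv{\,|r^\A|+\max(|F_r|,|F_{r^-}|),\ |E_r|\cdot|E_{r^-}|\,},
\]
where $|r^\A|$ is the number of $r$-assertions.

Introduce an unknown in $\Ninf$ for the number of elements with each pair of profile and label. There are constantly many unknowns. Those for a non-empty profile must sum to the number of individuals with that profile. Those for the empty profile must sum to at least the corresponding number. Try all choices of which unknowns are zero and which are infinite. For a role query and finite $n$, also try all values of $|E_r|,|E_{r^-}|,|F_r|,|F_{r^-}|$ in $\iv{0,n}$. Each of these polynomially many choices leaves an integer linear program with a fixed number of variables, which is solvable in polynomial time \cite{Len83}.
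\end{proof}

\section{Conclusion}

Spectra of cardinality queries can be computed for \dl{ALCIF}, and more generally for \dl{ALCHOIQ}, with the same worst-case data complexity as for \dl{ALC}. For \LiteF{} the data complexity is polynomial. Together with \cite{MP25}, Theorem~\ref{thm:horn} determines the concept realizable sets for every logic considered there.

We have not characterized the role realizable sets for intermediate logics such as \ELIFb{} and \dl{ALCI}. The construction of Lemma~\ref{lem:power} does not control the number of edges. Our methods also do not cover counting queries with several atoms, whose answers are not determined by the census of a model.

\end{document}
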